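\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ps}{\pi^\star}
\newcommand{\mn}{\mu\otimes\nu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{H(#1\,\|\,#2)}
\newcommand{\CH}[2]{\chi^2(#1\,\|\,#2)}

\title{Sharp Convergence Rate of the Sinkhorn--Frank--Wolfe Flow for Entropic Optimal Transport with Convex Functional Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kazeykina, Ren, Wang and Zhang proved that, on bounded spaces, the Sinkhorn--Frank--Wolfe flow solves entropic optimal transport with a convex functional cost at the rate $e^{-t}$. We double the exponent and remove the boundedness assumptions. On arbitrary Polish spaces and from any initial coupling, the squared total variation error of the flow and the energy gap of its Sinkhorn step are at most $e^{-(2-o(1))t}$. If the optimal plan has a square-integrable density with respect to the product of the marginals, the energy gap of the flow itself is at most $Ce^{-2t}$ times the initial $\chi^2$-divergence. This order is optimal for every admissible cost when the marginals are atomless. Square integrability is also sharp: for a density lying in all $L^p$ with $p<2$, the energy exponent can fall back to one. The upper bounds extend to discrete time and apply to the relocation of unmanned aerial vehicles.
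\end{abstract}

\section{Introduction}

Optimal transport looks for the cheapest coupling of two probability measures. Its entropic version is the static form of Schr\"odinger's bridge problem \cite{Leonard} and can be solved by Sinkhorn's algorithm \cite{Cuturi,Nutz}. When moving mass creates congestion, the cost becomes a nonlinear convex function of the coupling, and Sinkhorn's algorithm has to be embedded in an outer iteration.

Let $\X,\Y$ be Polish spaces, and let $\Pi=\Pi(\mu,\nu)$ be the set of couplings of $\mu\in\mathcal P(\X)$ and $\nu\in\mathcal P(\Y)$. Given a probability measure $R\ll\mn$ and a convex functional $F$, the problem is
\begin{equation}\label{eq:problem}
V_\star=\inf_{P\in\Pi}V(P),\qquad V(P)=F(P)+\KL PR .
\end{equation}
Kazeykina, Ren, Wang and Zhang \cite{KRWZ} proposed to solve it by the Sinkhorn--Frank--Wolfe (SFW) flow $\dot P_t=\hat P_t-P_t$, where $\hat P_t$ solves \eqref{eq:problem} with $F$ linearized at $P_t$. Writing $\ps$ for the minimizer, their main theorem is the estimate
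\begin{equation}\label{eq:old}
\KL{P_t}{\ps}\le V(P_t)-V_\star\le e^{-t}\bigl(V(P_0)-V_\star\bigr).
\end{equation}
It assumes bounded spaces, a $W_1$-Lipschitz derivative of $F$, and a density $dP_0/dR$ bounded above and away from zero.

The argument for \eqref{eq:old} goes back to the entropic fictitious play of Chen, Ren and Wang \cite{CRW}, and the same exponent is obtained for min--max problems in \cite{LMS}. In discrete time the method is a generalized conditional gradient algorithm, for which Lavigne \cite{Lavigne} proves linear rates on spaces of measures. Chen and Xu \cite{ChenXu} record the standard contraction factor $1-\alpha$ for step size $\alpha$, and obtain local acceleration in finite dimension by modifying the scheme. For the unmodified flow on a finite space with $F$ of class $C^2$, the classical linearization of perturbed best responses \cite{Hopkins} gives a Jacobian $-I-AB$ with $A,B$ positive semidefinite. This points to the rate $e^{-2t}$. That argument does not extend to general spaces, where a bounded change of cost can multiply the optimal plan by a factor that is not even square integrable.

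Our main contribution is to determine the exponent of the SFW flow.
\begin{itemize}
\item Under assumptions weaker than those of \cite{KRWZ}, both $\|P_t-\ps\|^2$ and $V(\hat P_t)-V_\star$ are $O(e^{-\lambda t})$ for every $\lambda<2$ (Theorem~\ref{thm:general}).
\item If $d\ps/d(\mn)\in L^2$, then $V(P_t)-V_\star\le Ce^{-2t}\CH{P_0}{\ps}$ (Theorem~\ref{thm:energy}). In the setting of \cite{KRWZ}, this gives the rate $e^{-2t}$ for every transport cost that is bounded below, infinite values allowed (Corollary~\ref{cor:data}).
\item Neither the exponent $2$ nor the space $L^2$ can be improved (Theorem~\ref{thm:sharp}).
\item In discrete time, the factor $1-\alpha$ improves in the same way to $(1-\alpha)^2$ (Theorem~\ref{thm:discrete}).
\end{itemize}

The proofs rest on two estimates for the response of a Schr\"odinger bridge to a bounded change of cost, Propositions~\ref{prop:linear} and~\ref{prop:exp}. They refine the stability bound of Eckstein and Nutz \cite[Proposition~3.12]{EN}. Unlike the inverse function approach to bounded costs \cite{CL}, they need neither bounded potentials nor an invertible linearized Schr\"odinger system. To our knowledge both are new.

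Section~\ref{sec:main} states the results, Section~\ref{sec:uav} applies them to unmanned aerial vehicle (UAV) relocation, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Notation}

\textbf{Measures: } We write $\ip\phi\xi=\int\phi\,d\xi$ and $\|\phi\|_\infty=\sup|\phi|$. The total variation norm is $\|\xi\|=\sup_{\|\phi\|_\infty\le1}\ip\phi\xi$. All functions are Borel.

\noindent\textbf{Divergences: } We set $\KL PQ=\int\log\frac{dP}{dQ}\,dP$ and $\CH PQ=\int(\frac{dP}{dQ}-1)^2dQ$, both infinite unless $P\ll Q$. We use Pinsker's inequality $\|P-Q\|^2\le2\KL PQ$, the bounds $\KL PQ\le\CH PQ$ and $\|P-Q\|^2\le\CH PQ$, and
\begin{equation}\label{eq:dual}
\KL PQ\ge\ip\zeta P-\ip{e^\zeta-1}Q\qquad\text{for bounded }\zeta .
\end{equation}

\noindent\textbf{Split functions: } A function $w$ on $\X\times\Y$ is \emph{split} if $w(x,y)=f(x)-g(y)$ with $f,g$ real-valued. No integrability of $f$ or $g$ is required. We write $\tau(s)=\max(-1,\min(s,1))$.

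\section{Main Results}\label{sec:main}

The following two assumptions are in force throughout the paper.

\begin{assumption}\label{ass:R}
$R\ll\mn$, and $\KL PR<\infty$ for some $P\in\Pi$.
\end{assumption}

\begin{assumption}\label{ass:F}
The functional $F:\Pi\to\mathbb R$ admits bounded functions $(\phi_P)_{P\in\Pi}$ and a constant $L>0$ such that, for all $P,Q\in\Pi$,
\[
F(Q)\ge F(P)+\ip{\phi_P}{Q-P},\qquad \|\phi_P-\phi_Q\|_\infty\le L\|P-Q\| .
\]
\end{assumption}

\begin{remark}
Both follow from the assumptions of \cite{KRWZ}. There, $P_0$ has finite entropy, and $W_1$ is dominated by a multiple of total variation because the spaces are bounded. Moreover $\phi_P=\frac{\delta F}{\delta\pi}(P,\cdot)$ is bounded and continuous, so its essential bounds hold everywhere once $\X,\Y$ are replaced by the supports of $\mu,\nu$.
\end{remark}

\textbf{Inner step (Sinkhorn): } For bounded $\phi$, let $S(\phi)$ minimize $E_\phi(Q)=\ip\phi Q+\KL QR$ over $\Pi$. The best response to $P$ is $\hat P=T(P)=S(\phi_P)$.

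\textbf{Outer step (Frank--Wolfe): } The SFW flow from $P_0\in\Pi$ solves $\dot P_t=\hat P_t-P_t$, that is,
\begin{equation}\label{eq:flow}
P_t=e^{-t}P_0+\int_0^te^{s-t}\hat P_s\,ds .
\end{equation}

We first record the classical properties of the inner step \cite{Csiszar,RT,EN} in the generality we need.

\begin{proposition}[Inner problem]\label{prop:inner}
For bounded $\phi$, the minimizer $P=S(\phi)$ exists, is unique, and satisfies
\begin{equation}\label{eq:pyth}
E_\phi(Q)=E_\phi(P)+\KL QP\qquad\text{for all }Q\in\Pi .
\end{equation}
If $\|\psi\|_\infty\le\sigma$ and $Q=S(\phi+\psi)$, then $Q=e^uP$ with $u=w-\psi$ for a split function $w\in L^1(P)\cap L^1(Q)$. Moreover,
\begin{equation}\label{eq:J}
\|Q-P\|^2\le\int u(e^u-1)\,dP=\KL QP+\KL PQ=-\ip\psi{Q-P}\le\sigma^2 .
\end{equation}
\end{proposition}

This already extends \eqref{eq:old} to our setting.

\begin{proposition}[Well-posedness and dissipation]\label{prop:flow}
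Problem \eqref{eq:problem} has a unique minimizer $\ps$, and $T(\ps)=\ps$. For every $P_0\in\Pi$, equation \eqref{eq:flow} has a unique solution in $\Pi$ that is continuous in total variation. It satisfies \eqref{eq:old} and
\begin{equation}\label{eq:slow}
\|P_t-\ps\|^2\le(1+L/2)\,e^{-t}\|P_0-\ps\|^2 .
\end{equation}
\end{proposition}

To go further we need the first-order behavior of the inner step. The next result says that, up to an error $o(\sigma)$, the truncated log-density $\tau(u)$ is $-\psi$ plus a bounded split function.

\begin{proposition}[Linear response]\label{prop:linear}
Let $P=S(\phi)$ and $\eta>0$. There is $K\ge1$ with the following property. If $\|\psi\|_\infty\le\sigma\le1/K$ and $S(\phi+\psi)=e^uP$, then some split function $w'$ satisfies
\[
\|w'-\psi\|_\infty\le K\sigma,\qquad \|\tau(u)-(w'-\psi)\|_{L^2(P)}\le\eta\sigma .
\]
The constant $K$ depends only on $\eta$ and on the modulus of absolute continuity of $P$ with respect to $\mn$.
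\end{proposition}

\begin{theorem}[Doubled exponent for every reference measure]\label{thm:general}
For every $\lambda\in(0,2)$ there is $C_\lambda<\infty$ such that, for all $P_0\in\Pi$ and $t\ge0$,
\[
\|P_t-\ps\|^2+V(\hat P_t)-V_\star\le C_\lambda\,e^{-\lambda t}\,\|P_0-\ps\|^2 .
\]
The constant depends only on $\lambda$, $L$ and the modulus of absolute continuity of $\ps$ with respect to $\mn$.
\end{theorem}

Here $P_0$ may have infinite entropy and may even be singular. To control the energy of $P_t$ itself, we must prevent the best responses from creating high peaks on small sets. For $P\in\Pi$ define
\[
\omega_P(m)=\sup\Bigl\{\frac{P(A\times B)}{\mu(A)+\nu(B)}:\ 0<\mu(A)+\nu(B)\le m\Bigr\},\qquad\sup\emptyset=0 .
\]
We say that $P$ \emph{spreads small sets} if $\omega_P(m)\to0$ as $m\downarrow0$. This holds whenever $k=dP/d(\mn)\in L^2(\mn)$, because
\[
P(A\times B)\le\|k\mathbf 1_{A\times B}\|_{L^2(\mn)}\sqrt{\mu(A)\nu(B)} .
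\]

\begin{proposition}[Exponential integrability of the response]\label{prop:exp}
Suppose that $P=S(\phi)$ spreads small sets, and let $q,\sigma_0>0$. There is $C=C(q,\sigma_0,\omega_P)$ such that, whenever $0<\sigma\le\sigma_0$, $\|\psi\|_\infty\le\sigma$ and $S(\phi+\psi)=e^uP$,
\[
\int\exp\bigl(q|u|/\sigma\bigr)\,dP\le C .
\]
\end{proposition}

\begin{theorem}[Sharp exponential convergence of the SFW flow]\label{thm:energy}
Suppose that $d\ps/d(\mn)\in L^2(\mn)$, or more generally that $\ps$ spreads small sets. There is $C=C(L,\omega_{\ps})$ such that, for all $P_0\in\Pi$ and $t\ge0$,
\begin{equation}\label{eq:chi}
\CH{P_t}{\ps}\le e^{-2t+C\|P_0-\ps\|}\,\CH{P_0}{\ps},
\end{equation}
and consequently
\begin{equation}\label{eq:new}
\KL{P_t}{\ps}\le V(P_t)-V_\star\le(1+L/2)\,e^{2C}\,e^{-2t}\,\CH{P_0}{\ps}.
\end{equation}
Moreover, $\CH{P_0}{\ps}<\infty$ whenever $P_0=S(\phi)$ with $\phi$ bounded.
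\end{theorem}

Thus any output of the inner step is a valid initialization. The hypothesis on $\ps$ can be checked from the data.

\begin{corollary}\label{cor:data}
Let $p>2$.
\begin{enumerate}
\item[(i)] If the ordinary Schr\"odinger bridge $S(0)$, or $S(\phi)$ for some bounded $\phi$, has a density in $L^p(\mn)$, then Theorem~\ref{thm:energy} applies for every $F$ satisfying Assumption~\ref{ass:F}.
\item[(ii)] Let $P_0\in\Pi$ have $dP_0/dR$ bounded above and away from zero, as in \cite{KRWZ}. If $dR/d(\mn)\in L^p(\mn)$, then $V(P_t)-V_\star=O(e^{-2t})$. This covers $dR\propto e^{-c/\varepsilon}d(\mn)$ for every cost $c$ that is bounded below, with the value $+\infty$ allowed.
\end{enumerate}
\end{corollary}

These results cannot be improved in either the exponent or the integrability.

\begin{theorem}[Optimality]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(i)] Let $\mu,\nu$ be atomless, and let $R,F$ be arbitrary subject to Assumptions~\ref{ass:R} and~\ref{ass:F}. Then some $P_0\in\Pi$ satisfies $\|P_t-\ps\|\ge2e^{-t}$ for all $t$. Furthermore, for each $t\ge0$,
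\[
\sup\Bigl\{\frac{\KL{P_t}{\ps}}{\CH{P_0}{\ps}}:\ P_0\in\Pi\setminus\{\ps\},\ \tfrac12\ps\le P_0\le\tfrac32\ps\Bigr\}\ge\frac12e^{-2t}.
\]
\item[(ii)] There is an instance satisfying all the assumptions of \cite{KRWZ}, in which $R$ and $\ps$ have densities in $L^p(\mn)$ for every $p\in[1,2)$, and for which
\[
\KL{P_t}{\ps}\ge c\,e^{-t-\sqrt t}\qquad\text{for some $c>0$ and all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the instance of (ii), $d\ps/dR$ is not bounded away from zero. The two-sided density bounds used in the proofs of \cite{KRWZ} therefore require an additional hypothesis on $R$. Proposition~\ref{prop:flow} shows that the conclusion \eqref{eq:old} holds without one.
\end{remark}

Finally, the improvement survives time discretization.

\begin{theorem}[Discrete time]\label{thm:discrete}
Let $0<\alpha\le1/(1+L)$, let $P_0\in\Pi$ have $V(P_0)<\infty$, and set $P_{n+1}=(1-\alpha)P_n+\alpha\hat P_n$.
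\begin{enumerate}
\item[(i)] For every $\lambda\in(0,2)$, $\|P_n-\ps\|^2+V(\hat P_n)-V_\star=O\bigl((1-\alpha)^{\lambda n}\bigr)$.
\item[(ii)] If $\ps$ spreads small sets and $\CH{P_0}{\ps}<\infty$, then $V(P_n)-V_\star\le C(1-\alpha)^{2n}$, with $C$ independent of $\alpha$ and $n$.
\end{enumerate}
\end{theorem}

As in the theorems of \cite{KRWZ}, the inner problems are solved exactly. Since our bounds have prefactors larger than one, they should be combined with Proposition~\ref{prop:flow} for short times. We do not claim the endpoint $\lambda=2$ in Theorem~\ref{thm:general}.

\section{Application to UAV Relocation}\label{sec:uav}

\subsection{Relocation Framework}

In the model of \cite{KRWZ}, a pair $(x,y)$ specifies the times and places of departure and arrival of a vehicle.

\textbf{Transport cost: } The reference measure is $dR\propto e^{-c/\varepsilon}d(\mn)$. The energy cost $c$ is nonnegative. It is unbounded for flights of short duration and infinite when arrival precedes departure.

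\textbf{Congestion penalty: } The airspace is divided into $N$ cells, and $a_i(x,y)\in\{0,1\}$ records whether the flight visits cell $i$. For the quadratic penalty used in the experiments of \cite{KRWZ},
\[
F(P)=\gamma\sum_{i=1}^N\ip{a_i}P^2,\qquad \phi_P=2\gamma\sum_{i=1}^N\ip{a_i}P\,a_i .
\]
Suppose each flight visits at most $M$ cells. Since $|\ip{a_i}{P-Q}|\le\frac12\|P-Q\|$, Assumption~\ref{ass:F} holds with $L=\gamma M$. No continuity of the indicators $a_i$ is needed, so the model is covered on continuous domains as well as on grids.

\subsection{Convergence Rates}

Theorem~\ref{thm:general} applies as soon as one relocation plan has finite objective. The plan $\hat P_t$ is then $\delta$-optimal after time $(\frac12+o(1))\log(1/\delta)$, compared with $\log(1/\delta)+O(1)$ for $P_t$ from \eqref{eq:old}. If the flow is initialized as in \cite{KRWZ}, Corollary~\ref{cor:data}(ii) applies because $c\ge0$, and $P_t$ itself is $\delta$-optimal after time $\frac12\log(1/\delta)+O(1)$. Theorem~\ref{thm:discrete} gives the same gain for step sizes $\alpha\le1/(1+\gamma M)$.

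Unbounded domains are also covered. Let $\mu,\nu$ be nondegenerate Gaussian measures on $\mathbb R^d$ and $c(x,y)=|x-y|^2$. Then $S(0)$ is a nondegenerate Gaussian measure \cite{Janati}. After whitening the marginals, its covariance has eigenvalues $1\pm\varrho_i$ with $0\le\varrho_i<1$. Its density therefore lies in $L^p(\mn)$ whenever $(p-1)\max_i\varrho_i<1$, which allows some $p>2$. By Corollary~\ref{cor:data}(i), the flow started from $S(0)$ satisfies $V(P_t)-V_\star=O(e^{-2t})$ for all $\varepsilon,\gamma>0$.

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof of Lemmas and Propositions}

We use the following result of Csisz\'ar \cite[Theorems~2.1, 2.2 and~3.1]{Csiszar}. If $R'$ is a probability measure with $\inf_\Pi\KL\cdot{R'}<\infty$, then the infimum is attained at a unique $P$, and
\begin{equation}\label{eq:csiszar}
\KL Q{R'}\ge\KL QP+\KL P{R'}\qquad\text{for all }Q\in\Pi .
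\end{equation}
Moreover, $\log(dP/dR')$ lies in the $L^1(P)$-closure of the functions $f(x)-g(y)$ with $f,g$ bounded.

The next lemma is also known; see \cite{Nutz} for the truncation argument in (i) and \cite{RT} for (ii). We include the short proofs.

\begin{lemma}[Split functions]\label{lem:split}
Let $P,Q\in\Pi$.
\begin{enumerate}
\item[(i)] If $w$ is split, $w\in L^1(P)$ and $w^-\in L^1(Q)$, then $w\in L^1(Q)$ and $\ip wP=\ip wQ$.
\item[(ii)] If $P\ll\mn$, every finite $P$-a.e.\ limit of split functions is $P$-a.e.\ equal to a split function.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $w=f-g$ and put $w_n=n\tau(f/n)-n\tau(g/n)$. Then $w_n$ lies between $0$ and $w$, converges pointwise to $w$, and satisfies $\ip{w_n}P=\ip{w_n}Q$. Thus $\ip{w_n^+}Q\le\ip{|w|}P+\ip{w^-}Q$. Fatou's lemma gives $w\in L^1(Q)$, and dominated convergence gives the equality.

(ii) Let $f_n-g_n\to w$ $P$-a.e., and let $A$ be the set where this convergence holds and $dP/d(\mn)>0$. Call $x,x'$ equivalent if $f_n(x)-f_n(x')$ has a finite limit. The classes are Borel. Each section $\{x:(x,y)\in A\}$ lies in a single class, and has positive $\mu$-measure for $\nu$-a.e.\ $y$. Hence the countably many classes $X_i$ of positive measure carry $\mu$.

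Choose $x_i\in X_i$, and let $Y_i$ be the set of $y$ for which $g_n(y)-f_n(x_i)$ has a finite limit. The $Y_i$ are disjoint and $P(\bigcup_iX_i\times Y_i)=1$. Set $f=\lim_n(f_n-f_n(x_i))$ on $X_i$ and $g=\lim_n(g_n-f_n(x_i))$ on $Y_i$, and extend both by zero. Then $w=f-g$ $P$-a.e.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Up to a constant, $E_\phi=\KL\cdot{R'}$ with $R'\propto e^{-\phi}R$. Csisz\'ar's theorem gives existence, uniqueness and the inequality $\ge$ in \eqref{eq:pyth}. By Lemma~\ref{lem:split}(ii), $w_\phi=\log(dP/dR')$ is $P$-a.e.\ split.

For the reverse inequality we may assume $\KL QP<\infty$. Then $w_\phi=\log\frac{dQ}{dR'}-\log\frac{dQ}{dP}$ $Q$-a.e., so $w_\phi^-\in L^1(Q)$. Lemma~\ref{lem:split}(i) gives $\ip{w_\phi}Q=\ip{w_\phi}P=\KL P{R'}$, which proves \eqref{eq:pyth}.

Now let $Q=S(\phi+\psi)$. Adding \eqref{eq:pyth} for $\phi$ evaluated at $Q$ and for $\phi+\psi$ evaluated at $P$ gives
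\[
\KL QP+\KL PQ=-\ip\psi{Q-P}\le\sigma\|Q-P\| .
\]
Hence $P$ and $Q$ are equivalent, and $u=\log(dQ/dP)$ is integrable for both. Up to a constant, $u+\psi=w_{\phi+\psi}-w_\phi$, which is split. By Pinsker's inequality the left side of the display is at least $\|Q-P\|^2$. So $\|Q-P\|\le\sigma$, and \eqref{eq:J} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
By Assumption~\ref{ass:F}, $F$ is convex and
\[
0\le F(Q)-F(P)-\ip{\phi_P}{Q-P}\le\ip{\phi_Q-\phi_P}{Q-P}\le L\|Q-P\|^2 .
\]
Thus $F$ is differentiable along $C^1$ curves in $\Pi$, with derivative $\phi_P$. Integrating along a segment gives
\begin{equation}\label{eq:smooth}
0\le F(Q)-F(P)-\ip{\phi_P}{Q-P}\le\tfrac L2\|Q-P\|^2 .
\end{equation}
For $P,Q$ of finite entropy and $M=(1-\alpha)P+\alpha Q$ with $\alpha\in(0,1)$, Pinsker's inequality gives
\begin{equation}\label{eq:strong}
\begin{aligned}
(1-\alpha)\KL PR+\alpha\KL QR-\KL MR&=(1-\alpha)\KL PM+\alpha\KL QM\\
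&\ge\tfrac12\alpha(1-\alpha)\|P-Q\|^2 .
\end{aligned}
\end{equation}
The functional $V$ is bounded below and lower semicontinuous in total variation. By \eqref{eq:strong} with $\alpha=\frac12$, every minimizing sequence is Cauchy, so there is a unique minimizer $\ps$. For $Q\in\Pi$ and $s\in(0,1)$,
\[
0\le V(\ps+s(Q-\ps))-V_\star\le s\bigl(E_{\phi_{\ps}}(Q)-E_{\phi_{\ps}}(\ps)\bigr)+2Ls^2 .
\]
Dividing by $s$ and letting $s\downarrow0$ shows $T(\ps)=\ps$. Define $G(Q)=F(Q)-F(\ps)-\ip{\phi_{\ps}}{Q-\ps}$. Then \eqref{eq:pyth} and \eqref{eq:smooth} yield
\begin{equation}\label{eq:gap}
V(Q)-V_\star=G(Q)+\KL Q{\ps},\qquad 0\le G(Q)\le\tfrac L2\|Q-\ps\|^2 .
\end{equation}

By \eqref{eq:J}, $T$ is $L$-Lipschitz in total variation. Since $\Pi$ is closed and convex, the right side of \eqref{eq:flow} defines a contraction of $C([0,t_0];\Pi)$ when $Lt_0<1$. Iterating gives a unique global solution, which is of class $C^1$.

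For $P\in\Pi$ we use from now on the notation
\begin{equation}\label{eq:notation}
\xi=P-\ps,\quad\psi=\phi_P-\phi_{\ps},\quad\hat P=e^u\ps,\quad J=\int u(e^u-1)\,d\ps,
\end{equation}
with a time subscript along trajectories. Assumption~\ref{ass:F} gives $\|\psi\|_\infty\le L\|\xi\|$ and $\ip\psi\xi\ge G(P)\ge0$. By \eqref{eq:J},
\[
\frac d{dt}G(P_t)=\ip{\psi_t}{\hat P_t-\ps}-\ip{\psi_t}{\xi_t}\le-J_t-G(P_t).
\]
This is the Lyapunov inequality of mirror descent, to which the conditional gradient method is dual \cite{Bach}. It integrates to
\begin{equation}\label{eq:diss}
G(P_t)+\int_0^te^{s-t}J_s\,ds\le e^{-t}G(P_0).
\end{equation}
Both $\KL{\hat P_s}{\ps}$ and $\|\hat P_s-\ps\|^2$ are at most $J_s$. Jensen's inequality in \eqref{eq:flow} therefore gives
\[
\KL{P_t}{\ps}\le e^{-t}\KL{P_0}{\ps}+\int_0^te^{s-t}J_s\,ds,\qquad
\|\xi_t\|^2\le e^{-t}\|\xi_0\|^2+\int_0^te^{s-t}J_s\,ds .
\]
Together with \eqref{eq:gap} and \eqref{eq:diss}, these prove \eqref{eq:old} and \eqref{eq:slow}.
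\end{proof}

We need three elementary inequalities. For $s\in\mathbb R$,
\begin{equation}\label{eq:elem}
\tau(s)^2\le2s(e^s-1),\qquad|e^s-1-\tau(s)|\le s(e^s-1).
\end{equation}
The first follows from $|e^s-1|\ge1-e^{-|s|}\ge\frac12\min(|s|,1)$. The second follows from $s\le e^s-1\le se^s$ if $|s|\le1$, is immediate if $s>1$, and follows from $e^s\le1-e^s$ if $s<-1$. Next, if $|u-w|\le\sigma$, then
\begin{equation}\label{eq:sign}
(e^u-1)\operatorname{sgn}w\ge1-e^{\sigma-|w|}.
\end{equation}
This is immediate for $w\le0$. For $w>0$, use $e^u-1\ge1-e^{-u}$.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Choose $\varepsilon\in(0,1)$ with $8\sqrt{3\varepsilon}\le\eta$. Choose $\delta\in(0,1]$ such that $(\mn)(A)\le3\delta$ implies $P(A)\le\varepsilon$. Set $K=1+3(1+\varepsilon^{-1/2})/\delta$.

We may assume $0<\sigma\le1/K$, so that $\sigma\le\sqrt\varepsilon$. Write $u=w-\psi$ and $w=f-g$, and put $a=(1+\varepsilon^{-1/2})\sigma$. On $\{|w|>a\}$ we have $|\tau(u)|\ge\sigma/\sqrt\varepsilon$. Also $\int\tau(u)^2dP\le2\sigma^2$ by \eqref{eq:J} and \eqref{eq:elem}. Hence $P(|w|>a)\le2\varepsilon$.

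\emph{Step 1: compressing the potentials.} Call an interval $[ja,(j+1)a)$, $j\in\mathbb Z$, \emph{heavy} if $f$ lies in it with $\mu$-probability at least $\delta$, and \emph{light} otherwise. Let $U$ be the union of the heavy intervals and their two neighbors. Its Lebesgue measure is at most $3a/\delta$. Define
\[
\theta(s)=\operatorname{Leb}\bigl(U\cap(-\infty,s]\bigr),\qquad w'=\theta(f)-\theta(g),\qquad w''=w-w' .
\]
Since $\theta$ is nondecreasing and $1$-Lipschitz, the split functions $w'$ and $w''$ both lie between $0$ and $w$. Moreover $\|w'-\psi\|_\infty\le3a/\delta+\sigma=K\sigma$.

If $|w|\le a$ and $f(x)$ lies in a heavy interval, then the segment between $f(x)$ and $g(y)$ lies in $U$, so $w''=0$. For fixed $y$, at most three of the intervals meet $[g(y)-a,g(y)+a]$. Therefore the set where $|w|\le a$ and $f(x)$ lies in a light interval has $\mn$-measure at most $3\delta$, and $P$-measure at most $\varepsilon$. We conclude that $P(w''\ne0)\le3\varepsilon$.

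\emph{Step 2: testing the marginal constraints.} As $|w''|\le|w|$, Lemma~\ref{lem:split}(i) gives $\int(e^u-1)w''\,dP=0$. Put $b=|w''|$ and $m=\min(b,1)$. By \eqref{eq:sign} and $\sigma\le1$,
\[
(e^u-1)w''\ge b(1-e^{\sigma-b})=b(1-e^{-b})-(e^\sigma-1)be^{-b}\ge\tfrac12m^2-2\sigma m .
\]
Integrating, and using Cauchy--Schwarz on $\{w''\neq0\}$, we obtain
\[
\|m\|_{L^2(P)}^2\le4\sigma\|m\|_{L^1(P)}\le4\sigma\sqrt{3\varepsilon}\,\|m\|_{L^2(P)} .
\]
Finally, $|w'-\psi|\le1$ and $u-(w'-\psi)=w''$, so $|\tau(u)-(w'-\psi)|\le\min(b,2)\le2m$. The $L^2(P)$-norm of this difference is thus at most $8\sqrt{3\varepsilon}\,\sigma\le\eta\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
The proof is a level-set iteration in the manner of De Giorgi. Write $u=w-\psi$ and $w=f-g$.

\emph{Step 1: balance across a level.} For $s\in\mathbb R$, let $D_s$ be the set where exactly one of $f(x),g(y)$ exceeds $s$. Then $\mathbf 1_{f>s}-\mathbf 1_{g>s}=\mathbf 1_{D_s}\operatorname{sgn}w$. Since $P$ and $e^uP$ have the same marginals,
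\[
\int_{D_s}(e^u-1)\operatorname{sgn}w\,dP=0 .
\]
By \eqref{eq:sign}, the integrand is at least $1-e^{-\sigma}$ where $|w|\ge2\sigma$, nonnegative where $|w|\ge\sigma$, and at least $1-e^\sigma$ everywhere. Since $(e^\sigma-1)/(1-e^{-\sigma})=e^\sigma$, it follows that
\begin{equation}\label{eq:cut}
P\bigl(D_s\cap\{|w|\ge2\sigma\}\bigr)\le e^{\sigma_0}P\bigl(|f-s|\le\sigma,\ |g-s|\le\sigma\bigr).
\end{equation}

\emph{Step 2: iteration in intervals of small mass.} Put $\kappa=2(1+2e^{\sigma_0})$ and choose $\delta\in(0,1)$ with $\kappa\,\omega_P(\delta)\le\frac12$. Define $m_0=\delta$ and $m_{j+1}=\kappa\,\omega_P(m_j)m_j$. Then $m_j\to0$, so $\omega_P(m_j)\to0$, and therefore
\begin{equation}\label{eq:super}
\sum_je^{\gamma j}m_j<\infty\qquad\text{for every }\gamma>0 .
\end{equation}
The measure $\mathfrak m(I)=\mu(f\in I)+\nu(g\in I)$ on $\mathbb R$ has total mass $2$. Remove from $\mathbb R$ the points $\inf\{s:\mathfrak m((-\infty,s])\ge i\delta\}$ for integers $1\le i<2/\delta$. What remains is a union of at most $N=\lceil2/\delta\rceil$ open intervals, each of $\mathfrak m$-measure at most $\delta$.

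Fix one such interval $I=(a,b)$, possibly unbounded, and set $I_j=(a+4j\sigma,b-4j\sigma)$. Let $\Gamma=\Gamma(x,y)$ be the closed segment with endpoints $f(x)$ and $g(y)$. Suppose that $\Gamma$ meets $I_{j+1}$ but is not contained in $I_j$. Then $\Gamma$ contains $[s-2\sigma,s+2\sigma]$ for a finite level
\[
s\in\{a+(4j+2)\sigma,\ b-(4j+2)\sigma\}.
\]
In that case $(x,y)\in D_s$ and $|w|\ge2\sigma$. Also $[s-\sigma,s+\sigma]\subset I_j$, since $I_{j+1}\neq\emptyset$. Applying \eqref{eq:cut} at these levels gives
\[
P(\Gamma\cap I_{j+1}\ne\emptyset)\le(1+2e^{\sigma_0})P(f\in I_j,\ g\in I_j)\le\frac\kappa2\,\omega_P(\mathfrak m(I_j))\,\mathfrak m(I_j).
\]
Since $\mathfrak m(I_{j+1})\le2P(\Gamma\cap I_{j+1}\ne\emptyset)$, induction yields $\mathfrak m(I_j)\le m_j$ for $j\ge0$, and $P(\Gamma\cap I_j\ne\emptyset)\le m_j$ for $j\ge1$.

\emph{Step 3: tails.} If $|w|>8Nj\sigma$, then $\Gamma\cap I$ has length greater than $8j\sigma$ for one of the intervals $I$, so $\Gamma$ meets $I_j$. Hence
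\[
P\bigl(|u|>(8Nj+1)\sigma\bigr)\le P\bigl(|w|>8Nj\sigma\bigr)\le Nm_j,\qquad j\ge1 .
\]
Both $N$ and $(m_j)$ depend only on $\sigma_0$ and $\omega_P$, so \eqref{eq:super} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

In the remaining proofs we use the notation \eqref{eq:notation}, and $\|\cdot\|_p$ denotes the norm of $L^p(\ps)$ for finite $p$. We split the error into a part measured in $L^2(\ps)$ and a remainder measured in total variation.

\begin{lemma}\label{lem:A}
Let $\eta>0$, and let $K$ be given by Proposition~\ref{prop:linear} at $\ps$. Suppose that $P\in\Pi$ satisfies $L\|\xi\|\le1/K$, and write $\xi=z\ps+r$ with $z$ bounded. Then, for a constant $C_\eta=C(\eta,K,L)$,
\[
\int\tau(u)z\,d\ps\le-\ip\psi\xi+2L\eta\|z\|_2^2+C_\eta\|r\|^2 .
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:linear} with $\sigma=L\|\xi\|$. The split function $w'$ is bounded, so $\ip{w'}\xi=0$ by Lemma~\ref{lem:split}(i). Hence
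\[
\int\tau(u)z\,d\ps\le\ip{w'-\psi}{\xi-r}+\eta\sigma\|z\|_2\le-\ip\psi\xi+\sigma\bigl(K\|r\|+\eta\|z\|_2\bigr).
\]
Insert $\sigma\le L(\|z\|_2+\|r\|)$ and apply Young's inequality to the cross term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The map $s\mapsto e^{u_s}$ is continuous in $L^1(\ps)$, and $\tau\circ\log$ is bounded and Lipschitz. So $s\mapsto\tau(u_s)$ is continuous in $L^2(\ps)$. By \eqref{eq:flow}, $\xi_t=z_t\ps+r_t$, where
\[
z_t=\int_0^te^{s-t}\tau(u_s)\,ds,\qquad r_t=e^{-t}\xi_0+\int_0^te^{s-t}\bigl(e^{u_s}-1-\tau(u_s)\bigr)\ps\,ds .
\]
Jensen's inequality, \eqref{eq:elem}, \eqref{eq:diss} and \eqref{eq:gap} give
\begin{equation}\label{eq:zr}
\|z_t\|_2^2\le Le^{-t}\|\xi_0\|^2,\qquad\|r_t-e^{-t}\xi_0\|\le\tfrac L2e^{-t}\|\xi_0\|^2 .
\end{equation}
As $\|\xi_0\|\le2$, we get $\|r_t\|\le(1+L)e^{-t}\|\xi_0\|$. The remainder thus already decays at the desired rate.

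Take $\eta=(2-\lambda)/(4L)$. By \eqref{eq:slow}, there is $t_1=t_1(K,L)$ such that $L\|\xi_t\|\le1/K$ for all $t\ge t_1$. For such $t$, Lemma~\ref{lem:A} and $\ip{\psi_t}{\xi_t}\ge0$ give
\[
\frac d{dt}\|z_t\|_2^2=-2\|z_t\|_2^2+2\int\tau(u_t)z_t\,d\ps\le-\lambda\|z_t\|_2^2+2C_\eta(1+L)^2e^{-2t}\|\xi_0\|^2 .
\]
Multiply by $e^{\lambda t}$, integrate from $t_1$, and use \eqref{eq:zr} on $[0,t_1]$. This gives $\|z_t\|_2^2\le Ce^{-\lambda t}\|\xi_0\|^2$ for all $t\geq0$. A bound of the same form follows for $\|\xi_t\|^2\le2\|z_t\|_2^2+2\|r_t\|^2$. Finally, \eqref{eq:gap} and \eqref{eq:J} show that every $P\in\Pi$ satisfies
\begin{equation}\label{eq:hat}
V(\hat P)-V_\star\le(1+L/2)J\le(1+L/2)L^2\|\xi\|^2 ,
\end{equation}
which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:energy}}

\begin{lemma}\label{lem:B}
Suppose that $\ps$ spreads small sets. There is $C=C(L,\omega_{\ps})$ such that, for every $P\in\Pi$, the function $v=e^u-1$ satisfies $\|v\|_4\le C\|\xi\|$. If in addition $\xi=h\ps$ with $h\in L^2(\ps)$, then
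\[
\int hv\,d\ps\le-\ip\psi\xi+C\|\xi\|\,\|h\|_2^2,\qquad\|v\|_2^2\le J+C\|\xi\|\,\|h\|_2^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\xi\ne0$. Let $\sigma=L\|\xi\|\le2L$ and $W=\exp((1+2L)|u|/\sigma)$. Then
\[
|v|\le|u|e^{|u|}\le\sigma W,\qquad|v-u|\le\tfrac12u^2e^{|u|}\le\sigma^2W .
\]
Proposition~\ref{prop:exp} bounds $\|W\|_4$, so $\|v\|_4\le C\|\xi\|$ and $\|v-u\|_2\le C\|\xi\|^2$.

The split function $u+\psi$ lies in $L^2(\ps)\subset L^1(P)$, so Lemma~\ref{lem:split}(i) gives $\int hu\,d\ps=-\ip\psi\xi$. Also $\int vu\,d\ps=J$. Both inequalities now follow by writing $v=u+(v-u)$ and using Cauchy--Schwarz together with $\|\xi\|\le\|h\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
We may assume $\xi_0=h_0\ps$ with $h_0\in L^2(\ps)$. The map $t\mapsto v_t$ is continuous in $L^1(\ps)$ and bounded in $L^4(\ps)$, hence continuous in $L^2(\ps)$. Therefore $\xi_t=h_t\ps$, where $h$ is of class $C^1$ in $L^2(\ps)$ and $\dot h_t=v_t-h_t$. By Lemma~\ref{lem:B},
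\[
\frac d{dt}\|h_t\|_2^2\le\bigl(-2+2C\|\xi_t\|\bigr)\|h_t\|_2^2 .
\]
By \eqref{eq:slow}, $\int_0^\infty\|\xi_t\|\,dt\le2\sqrt{1+L/2}\,\|\xi_0\|$. Gr\"onwall's inequality gives \eqref{eq:chi}, with a new constant $C$. Then \eqref{eq:new} follows from \eqref{eq:gap} and $\|\xi_0\|\le2$. The last assertion is Proposition~\ref{prop:exp} at $\ps$, applied to the perturbation $\phi-\phi_{\ps}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
(i) Let $P=S(\phi)$ have density $k\in L^p(\mn)$, so that $k\in L^{p-1}(P)$ and $P$ spreads small sets. By Proposition~\ref{prop:exp} at $P$, the density $\rho=d\ps/dP$ has finite moments of all orders under $P$. Since $p-1>1$, H\"older's inequality gives $\int(k\rho)^2\,d(\mn)=\int k\rho^2\,dP<\infty$.

(ii) Let $\phi$ be a bounded version of $-\log(dP_0/dR)$. Then $E_\phi=\KL\cdot{P_0}$, so $P_0=S(\phi)$. Its density lies in $L^p(\mn)$, and we conclude by (i) and Theorem~\ref{thm:energy}.
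\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of (i)]
Since $\mu$ is atomless, some $P_0\in\Pi$ is concentrated on the graph of a Borel map. Since $\nu$ is atomless, this graph is $\mn$-null, hence $\ps$-null. As $P_t\ge e^{-t}P_0$, we get $\|P_t-\ps\|\ge2e^{-t}$.

For the second claim we perturb $\ps$ on a small set, where $F$ has little effect. Fix $\gamma>0$ and $A\subset\X$ with $0<\mu(A)\le\gamma^2$. Let $k=d\ps/d(\mn)$, and choose $k_0>0$ such that $E=(A\times\Y)\cap\{k\ge k_0\}$ has positive $\mn$-measure. Take bounded Borel injections $a:\X\to\mathbb R$ and $b:\Y\to\mathbb R$, and set
\begin{align*}
\Theta(x,y,x',y')&=\mathbf 1_E(x,y)\mathbf 1_E(x,y')\mathbf 1_E(x',y)\mathbf 1_E(x',y'),\\
\ell(x,y)&=\iint\Theta(x,y,x',y')\,\bigl(a(x)-a(x')\bigr)\bigl(b(y)-b(y')\bigr)\,\mu(dx')\nu(dy').
\end{align*}
By antisymmetry, the signed measure $\ell\,(\mn)$ has zero marginals, and
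\[
\int\ell(x,y)a(x)b(y)\,d(\mn)=\frac14\int\Theta\,\bigl(a(x)-a(x')\bigr)^2\bigl(b(y)-b(y')\bigr)^2\,d(\mn)^{\otimes2}.
\]
The right side is positive. Indeed, Cauchy--Schwarz applied twice gives $\int\Theta\,d(\mn)^{\otimes2}\ge(\mn)(E)^4$, and the sets $\{x=x'\}$ and $\{y=y'\}$ are null. Define $h=\ell/k$ on $E$ and $h=0$ elsewhere. Then $h$ is bounded and $h\ps$ has zero marginals. Since $\ps(E)\le\gamma^2$, we have $0<\|h\|_1\le\gamma\|h\|_2$.

For small $\varepsilon>0$, the coupling $P_0=(1+\varepsilon h)\ps$ is admissible in the supremum, and $\CH{P_0}{\ps}=\varepsilon^2\|h\|_2^2$. By \eqref{eq:zr},
\[
\|\xi_t-(\varepsilon e^{-t}h+z_t)\ps\|=O(\varepsilon^2),\qquad\|z_t\|_2\le\sqrt L\,\gamma\varepsilon\|h\|_2 .
\]
Applying \eqref{eq:dual} with $\zeta=\varepsilon e^{-t}h$ gives
\[
\KL{P_t}{\ps}\ge\ip\zeta{\xi_t}-\ip{e^\zeta-1-\zeta}{\ps}\ge\varepsilon^2\|h\|_2^2\Bigl(\frac12e^{-2t}-\sqrt L\,\gamma\Bigr)-O(\varepsilon^3).
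\]
Let $\varepsilon\downarrow0$ and then $\gamma\downarrow0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\X=\Y$ be the disjoint union of the blocks $\mathbb Z/j^2\mathbb Z$, $j\ge2$, with the discrete metric. This is a bounded Polish space. Put $b_j=c_02^{-j}$. Within block $j$, let $R$ give mass $b_j$ to the pair $e_j=(0,0)$, mass $2b_j$ to each other pair $(i,i)$, and mass $2b_j$ to each pair $(i,i+1)$. All other pairs have mass zero, and $c_0$ normalizes $R$.

Let $\mu,\nu$ be the marginals of $R$, let $P_0=R$, and let $F(P)=3P(\{x=y\})$. This functional is linear and nonnegative, with a bounded continuous derivative independent of $P$. All the assumptions of \cite{KRWZ} therefore hold.

The couplings $P\ll R$ are obtained from $R$ by choosing $s_j\in[-2,1]$ in each block, subtracting $s_jb_j$ from every pair $(i,i)$, and adding $s_jb_j$ to every pair $(i,i+1)$. The atoms of $\mu$ and $\nu$ in block $j$ have mass $3b_j$ or $4b_j$. So for $1\le p<2$, the density $k$ of any such coupling satisfies
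\[
\int k^p\,d(\mn)\le\sum_j2j^2(4b_j)^p(9b_j^2)^{1-p}<\infty .
\]

The objective is a sum over blocks. With $n=j^2$, its derivative in $s=s_j$, divided by $b_j$, is
\[
-3n-\log(1-s)-(n-1)\log(1-s/2)+n\log(1+s/2).
\]
This is increasing, negative at $s=0$, and tends to $+\infty$ as $s\uparrow1$. Hence the optimal $s$ lies in $(0,1)$ and satisfies $\log(1-s)\le-3n+n\log3\le-n$. In other words, $\ps(e_j)\le b_je^{-j^2}$.

Given $t\ge0$, take $j=\lceil\sqrt t\,\rceil+2$, so that $j^2\ge t+2$. Since $P_t(e_j)\ge e^{-t}b_j$, inequality \eqref{eq:dual} with $\zeta=2\cdot\mathbf 1_{\{e_j\}}$ gives
\[
\KL{P_t}{\ps}\ge2e^{-t}b_j-e^{2-j^2}b_j\ge e^{-t}b_j\ge\frac{c_0}8e^{-t-\sqrt t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}

The term of order $\alpha^2$ created by discretization is absorbed by the following form of the Baillon--Haddad inequality \cite{BH}.

\begin{lemma}\label{lem:BH}
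For every $P\in\Pi$ we have $J\le L\ip\psi\xi$.
\end{lemma}

\begin{proof}
Let $\hat\xi=\hat P-\ps$, and set $\Phi(a,b)=F(\ps+a\xi+b\hat\xi)$ on the triangle $a,b\ge0$, $a+b\le1$. This function is convex with a Lipschitz gradient. Almost everywhere, its Hessian exists, is symmetric positive semidefinite, and satisfies $\partial_{bb}\Phi\le L\|\hat\xi\|^2\le LJ$. Thus $(\partial_{ab}\Phi)^2\le LJ\,\partial_{aa}\Phi$ a.e. For almost every $b$, integrating in $a$ and using Cauchy--Schwarz gives
\[
\bigl(\partial_b\Phi(1-b,b)-\partial_b\Phi(0,b)\bigr)^2\le LJ\bigl(\partial_a\Phi(1-b,b)-\partial_a\Phi(0,b)\bigr).
\]
Letting $b\downarrow0$ yields $\ip\psi{\hat\xi}^2\le LJ\ip\psi\xi$. By \eqref{eq:J}, the left side is $J^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Put $\beta=1-\alpha$ and $\Delta=V(P_0)-V_\star$. Then $\alpha L\le\beta$ and $\beta\ge L/(1+L)$. We begin with the standard estimate. By \eqref{eq:smooth} and \eqref{eq:strong},
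\[
V(P_{n+1})\le\beta V(P_n)+\alpha\bigl(F(P_n)+\ip{\phi_{P_n}}{\hat P_n-P_n}+\KL{\hat P_n}R\bigr)\le\beta V(P_n)+\alpha V_\star .
\]
The last step uses the minimality of $\hat P_n$ and the convexity of $F$. With \eqref{eq:gap} and Pinsker's inequality, we obtain
\begin{equation}\label{eq:dslow}
\|\xi_n\|^2\le2\beta^n\Delta,\qquad\alpha\sum_{n\ge0}\|\xi_n\|\le2\sqrt{2\Delta}.
\end{equation}

(i) Set $z_0=0$, $z_{n+1}=\beta z_n+\alpha\tau(u_n)$ and $r_n=\xi_n-z_n\ps$. By \eqref{eq:elem}, $\|r_{n+1}\|\le\beta\|r_n\|+\alpha J_n$. Since $J_n\le2L^2\beta^n\Delta$, we get $\|r_n\|=O((1+n)\beta^n)$.

Choose $\eta>0$ with $\beta^2+4L\eta=\beta^\lambda$. By \eqref{eq:dslow}, Lemma~\ref{lem:A} applies for large $n$. Also $\|\tau(u_n)\|_2^2\le2L\ip{\psi_n}{\xi_n}$ by \eqref{eq:elem} and Lemma~\ref{lem:BH}. Expanding the square gives
\[
\|z_{n+1}\|_2^2\le\beta^\lambda\|z_n\|_2^2+2C_\eta\|r_n\|^2-2\alpha(\beta-\alpha L)\ip{\psi_n}{\xi_n}.
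\]
The last term is nonpositive and $\sum_n\beta^{-\lambda n}\|r_n\|^2<\infty$. Hence $\|z_n\|_2^2$ and $\|\xi_n\|^2$ are $O(\beta^{\lambda n})$, and \eqref{eq:hat} proves (i).

(ii) Now $\xi_n=h_n\ps$ with $h_{n+1}=\beta h_n+\alpha v_n\in L^2(\ps)$. Lemmas~\ref{lem:B} and~\ref{lem:BH} give
\[
\|h_{n+1}\|_2^2\le\bigl(\beta^2+2C\alpha\|\xi_n\|\bigr)\|h_n\|_2^2-\alpha(2\beta-\alpha L)\ip{\psi_n}{\xi_n}.
\]
Dropping the last term and using \eqref{eq:dslow}, we find
\[
\|h_n\|_2^2\le\beta^{2n}\exp\bigl(4C(1+1/L)^2\sqrt{2\Delta}\,\bigr)\|h_0\|_2^2 .
\]
Since $V(P_n)-V_\star\le(1+L/2)\|h_n\|_2^2$ by \eqref{eq:gap}, this proves (ii).
\end{proof}

\end{document}
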